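\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Synthetic estimation with many candidates:\\ a sharp condition for the Gaussian limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synthetic estimator of the complier average causal effect is the convex combination of candidate estimators with the smallest estimated mean squared error. Its known limit law treats a fixed number of candidates with local biases and nonsingular covariance, and omits the convexity constraint. We bound the error of the Gaussian approximation to the distribution and the mean squared error of the constrained estimator. The bounds hold for any number $k$ of candidates, uniformly over all biases, and allow singular covariance. They vanish under a condition of Lindeberg type, which we show cannot be weakened. For bounded influence functions the condition is $\log k=o(\sqrt n)$. A multiplier bootstrap is consistent in the same range.
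\end{abstract}

\section{Introduction}

A study with noncompliance admits many estimators of the complier average causal effect (CACE). Instrumental variable (IV) estimators are consistent under comparatively weak assumptions, but are often imprecise. Per-protocol and as-treated estimators tend to be more precise and may be biased. Agniel, Han and Cefalu \cite{AHC} combine such candidates into a \emph{synthetic compliance estimator} (SCE), choosing convex weights to minimize an estimate of the mean squared error (MSE). Their Theorem 1 gives the limit law of the SCE and the second moment of that law.

That theorem concerns a fixed number of candidates, with biases of order $n^{-1/2}$ and with differences whose covariance matrix is invertible. Its proof uses the unconstrained weights. In practice the constraint often binds, and candidates computed from the same data can be linearly dependent to first order. The list of candidates also grows quickly once the analyst varies the adjustment covariates.

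Later work on this problem has mostly treated two estimators or an exactly normal model. For one biased candidate, de Chaisemartin and D'Haultf\oe uille \cite{dCDH} obtain the limit law under fixed and local bias, and Oberst et al.\ \cite{Oberst} bound the worst-case MSE. Armstrong, Kline and Sun \cite{AKS} derive optimally adaptive combinations in the normal model. Lin, Bickel and Ding \cite{LBD} construct confidence intervals in that model, including for several biased candidates. The fixed-dimensional theory of averaging is developed in \cite{HC,LR}, and Guerre and Wang \cite{GW} prove a central limit theorem for a different aggregate of many estimators. We know of no result that says when the normal model describes the SCE as the number of candidates grows.

In this paper we answer that question. Let $k$ be the number of possibly biased candidates, let $\ell=\log(2k+2)$, and let $U$ be the largest absolute value of the candidates' influence functions at one observation. Suppose that linearization and covariance estimation errors are negligible. We prove that the SCE has the same asymptotic distribution and MSE as in the normal model, uniformly over the biases, provided that
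\begin{equation}\label{lind}
\ell\,E\big[U^2 1\{U>\eta\sqrt n/\ell\}\big]\to0\qquad\text{for every }\eta>0 .
\end{equation}
For fixed $k$ this is Lindeberg's condition. Conversely, whenever $k\to\infty$ and a sequence of laws for $U$ violates \eqref{lind}, both conclusions fail in some model with tails no heavier. The exact range is therefore $\log k=o(n^{1/2})$ for bounded $U$, and $\log k=o(n^{(q-2)/(2q-2)})$ when $U$ has a bounded moment of order $q>2$.

The closest probabilistic results are the high-dimensional central limit theorems over rectangles. The bound of \cite{CCKK22} was recently improved for unrestricted covariance in \cite{GZ,LM} and made sharp in \cite{CCKK26,Opt}. For bounded coordinates the worst-case error has order $(\log k)^{3/2}/\sqrt n$, so those theorems hold in general only for $\log k=o(n^{1/3})$. They do not cover the SCE, which is defined by a quadratic program. Our theorem also remains valid between $n^{1/3}$ and $n^{1/2}$, where the approximation over rectangles can fail. The proof has two ingredients specific to the SCE. One is an anti-concentration bound that does not depend on $k$. The other is a reduction of the distribution function of the SCE to differences of expected maxima.

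Section 2 describes the setting and Section 3 the estimator. Section 4 proves the approximation, its converse, and the consistency of the bootstrap. Section 5 checks the assumptions for regression-type CACE estimators, and Section 6 lists what remains open.

\section{Framework}

\subsection{The CACE and its candidate estimators}

We observe $n$ independent, identically distributed subjects, with binary assignment $Z_i$, binary treatment received $S_i$, outcome $Y_i$ and covariates $X_i$. In the potential outcome notation of \cite{AIR}, the CACE is
\[
\theta=E[\,Y(1)-Y(0)\mid S(1)=1,\ S(0)=0\,].
\]
The candidates form a vector $\hat{\boldsymbol\theta}=(\hat\theta_0,\dots,\hat\theta_k)'$ with $k\ge1$. The first is asymptotically unbiased for $\theta$. It is typically the IV or two-stage least squares (TSLS) estimator, justified by randomization, monotonicity and the exclusion restriction. The other candidates may have any biases. The number $k$ and the distribution of the data may change with $n$.

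\subsection{Notation and standard inequalities}

We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, $\max y$ for the largest entry of $y$, and $\osc(y)=\max y-\min y$. We use the following facts, the first three of which are in \cite{BLM}.
\begin{enumerate}
\item The maximum of $N$ centered sub-Gaussian variables with variance factor $v$ has mean at most $\sqrt{2v\log N}$.
\item For independent $W_i$ and independent random signs $\varepsilon_i$, $E\|\sum(W_i-EW_i)\|_\infty\le2E\|\sum\varepsilon_iW_i\|_\infty$.
\item (Efron--Stein.) If $\Xi$ and $\Xi_1,\dots,\Xi_n$ are functions of $n$ independent variables and $\Xi_i$ does not involve the $i$th, then $\var\Xi\le\sum_iE(\Xi-\Xi_i)^2$.
\item (Pr\'ekopa \cite{Prekopa}.) A convolution of log-concave functions is log-concave.
\end{enumerate}

\section{Synthetic estimation}

\subsection{The estimator}

Let $\B=\{b\in[0,1]^{k+1}:\one'b=1\}$, and let $e_0\in\B$ put all weight on $\hat\theta_0$. Let $\hat\Sigma_n$ be a positive semidefinite estimate of the sampling covariance of $\hat{\boldsymbol\theta}$. The SCE with raw differences as bias estimates is
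\[
\hat\theta_s=\hat b'\hat{\boldsymbol\theta},\qquad
\hat b\in\arg\min_{b\in\B}\big\{b'\hat\Sigma_nb+(b'\hat{\boldsymbol\theta}-\hat\theta_0)^2\big\}.
\]
When the criterion is strictly convex, $\hat b$ is the projection of the unconstrained weights of \cite{AHC} onto $\B$ in the metric of the criterion.

For $y\in\R^{k+1}$ and positive semidefinite $\Sigma$, let $b$ minimize $b'\Sigma b+\{(b-e_0)'y\}^2$ over $\B$, and put
\[
s(y,\Sigma)=(b-e_0)'y,\qquad g(y,\Sigma)=y_0+s(y,\Sigma).
\]
The minimizer may not be unique, but $s$ is, since the square is strictly convex. In this notation,
\[
\sqrt n(\hat\theta_s-\theta)=g\big(\sqrt n(\hat{\boldsymbol\theta}-\theta\one),\,n\hat\Sigma_n\big).
\]

\subsection{A one-dimensional dual problem}

For $\sigma\in\R$ define
\begin{equation}\label{H}
H(\sigma;y)=\min_{b\in\B}\big\{b'\Sigma b+2\sigma(b-e_0)'y\big\}-\sigma^2 .
\end{equation}

\begin{lemma}\label{dual}
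Suppose $\Sigma_{00}=1$, and write $s=s(y,\Sigma)$ and $H=H(\cdot\,;y)$.
\begin{enumerate}
\item[(a)] $|s|\le1$.
\item[(b)] For $\delta>0$, the increment $H(\sigma+\delta)-H(\sigma)$ is at least $\delta^2$ if $s\ge\sigma+\delta$, and at most $-\delta^2$ if $s\le\sigma$.
\item[(c)] If $\tilde\Sigma$ is positive semidefinite and $\|y-\tilde y\|_\infty+\|\Sigma-\tilde\Sigma\|_\infty\le\rho$, then
\[
|g(y,\Sigma)-g(\tilde y,\tilde\Sigma)|\le3\rho+2\sqrt\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing the minimizer $b$ with $e_0$ gives (a). The first-order condition is
\begin{equation}\label{foc}
(\tilde b-b)'\Sigma b+s\,(\tilde b-b)'y\ge0\qquad\text{for all }\tilde b\in\B .
\end{equation}
It shows that $b$ also attains the minimum in \eqref{H} at $\sigma=s$, so $H(s)=b'\Sigma b+s^2$. Using $b$ in \eqref{H} for general $\sigma$ gives
\begin{equation}\label{peak}
H(\sigma)\le H(s)-(\sigma-s)^2 .
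\end{equation}
The function $H(\sigma)+(\sigma-s)^2$ is a minimum of affine functions, and by \eqref{peak} it is largest at $s$. It is thus nondecreasing to the left of $s$ and nonincreasing to the right. This proves (b).

Inequality \eqref{peak} holds as well for the quantities $\tilde H,\tilde s$ built from $(\tilde y,\tilde\Sigma)$. Moreover,
\[
|H(\sigma)-\tilde H(\sigma)|\le\|\Sigma-\tilde\Sigma\|_\infty+4|\sigma|\,\|y-\tilde y\|_\infty .
\]
Put $D=|s-\tilde s|$. Adding the two versions of \eqref{peak} and using $|s|+|\tilde s|\le2+D$ gives $D^2\le4\rho+2\rho D$. Hence $D\le2\rho+2\sqrt\rho$, and (c) follows.
\end{proof}

\section{Asymptotic behavior}

\subsection{Asymptotic distribution of the synthetic estimator}

\begin{assumption}\label{A1}
The candidates have the expansion
\[
\sqrt n(\hat{\boldsymbol\theta}-\theta\one)=d+\xi+r,\qquad \xi=n^{-1/2}\sum_{i=1}^n\psi_i ,
\]
where $d$ is nonrandom with $d_0=0$, and the $\psi_i$ are independent and identically distributed with mean zero and covariance $\Sigma$. Further, $\Sigma_{00}=1$ and $\max_j\Sigma_{jj}\le V$ for a constant $V$.
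\end{assumption}

\begin{assumption}\label{A2}
Condition \eqref{lind} holds for $U=\|\psi_1\|_\infty$.
\end{assumption}

\begin{assumption}\label{A3}
$R_n=\|r\|_\infty+\|n\hat\Sigma_n-\Sigma\|_\infty\to0$ in probability.
\end{assumption}

The requirement $\Sigma_{00}=1$ fixes the units. The vector $d$ is unrestricted, so inconsistent candidates are included, and $\Sigma$ may be singular. Assumption \ref{A2} is equivalent to $L_n\to0$, where
\[
L_n=\inf_{\eta>0}\Big\{\eta+\big(\ell\,E[U^21\{U>\eta\sqrt n/\ell\}]\big)^{1/2}\Big\}.
\]
The approximating variable is
\[
G=g(d+\zeta,\Sigma),\qquad\zeta\sim N(0,\Sigma).
\]
Assumption \ref{A1} is in force throughout, and $C$ denotes constants that depend only on $V$.

The first lemma of this section shows that $G$ does not concentrate, however many candidates there are.

\begin{lemma}\label{anti}
For all $t\in\R$ and $\delta>0$, $P(t\le G\le t+\delta)\le2\delta^{1/3}$.
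\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Write $\zeta=\zeta^\perp+\zeta_0\Sigma e_0$, where $\zeta^\perp$ is independent of $\zeta_0\sim N(0,1)$, and condition on $\zeta^\perp$. For $y(u)=d+\zeta^\perp+u\Sigma e_0$, let $s(u)=s(y(u),\Sigma)$, and let $e_0+w(u)$ be a minimizing weight. Then $G=\gamma(\zeta_0)$ with $\gamma(u)=u+s(u)$.

Use the semi-inner product $\langle a,b\rangle=a'\Sigma b$, for which $\|e_0\|=1$. Fix $u$ and let $\kappa=-\langle e_0,w\rangle$. Taking $\tilde b=e_0$ in \eqref{foc} gives $\|w\|^2+s^2\le\kappa$. Since $\kappa^2\le\|w\|^2$, we get $s^2\le\kappa(1-\kappa)\le1-\kappa$. Therefore
\begin{equation}\label{ws}
\|w\|^2+s^2\le1-s^2 .
\end{equation}
Let $\tilde w,\tilde s$ correspond to $u+h$. Then $\tilde w'y(u)=\tilde s-h\langle\tilde w,e_0\rangle$ and $w'y(u+h)=s+h\langle w,e_0\rangle$. Apply \eqref{foc} at each of the two points, with the other point's weight as $\tilde b$, and add:
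\begin{align*}
\|\tilde w-w\|^2+(\tilde s-s)^2&\le h\big\{(\tilde s-s)\langle w,e_0\rangle-s\langle\tilde w-w,e_0\rangle\big\}\\
&\le|h|\,(\|w\|^2+s^2)^{1/2}\big\{\|\tilde w-w\|^2+(\tilde s-s)^2\big\}^{1/2}.
\end{align*}
By \eqref{ws}, $|\tilde s-s|\le|h|(1-s^2/2)$. So $\gamma$ is Lipschitz and nondecreasing, with $\gamma'\ge s^2/2$ almost everywhere.

The set $I=\{u:t\le\gamma(u)\le t+\delta\}$ is thus an interval. Its length $\lambda$ is at most $3$, because $|s|\le1$. On $I$ we have $(u-t)^2\le2s(u)^2+2\delta^2$, so
\[
\delta\ge\int_I\gamma'\ge\int_I\Big\{\frac{(u-t)^2}4-\frac{\delta^2}2\Big\}du\ge\frac{\lambda^3}{48}-\frac{3\delta}2 .
\]
Hence $\lambda\le5\delta^{1/3}$. The density of $\zeta_0$ is at most $2/5$.
\end{proof}

The exponent $1/3$ is attained. If $k=1$ and $\hat\theta_1=\theta$, then $G=\zeta_0^3/(1+\zeta_0^2)$.

We next compare expected maxima. The error scale in the following lemma is the one behind the sharp bounds in \cite{CCKK26,Opt}, and we claim no priority for it. We need an additive form with no lower bound on the variances, so we give a proof. It combines log-sum-exp smoothing \cite{Chatterjee} with the inf- and sup-convolutions familiar from viscosity solutions \cite{CIL}. A pair of comparison functions is also used in \cite{SS}.

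\begin{lemma}\label{maxima}
Let $W,W_1,\dots,W_n$ be independent, identically distributed, mean-zero vectors in $\R^N$ with $N\ge2$ and $\|W\|_\infty\le B$. Let $\Gamma\sim N(0,\var W)$. For every $y\in\R^N$,
\[
\Big|E\max\Big(y+\sum_{i=1}^nW_i\Big)-E\max(y+\sqrt n\,\Gamma)\Big|\le8B\log N .
\]
\end{lemma}

\begin{proof}
Put $\omega=2B$, so that $\osc(W)\le\omega$. Fix $\tau>0$ and an independent $\Gamma_0\sim N(0,I_N)$, and let
\[
f_t(z)=E\max(z+\sqrt t\,\Gamma+\tau\Gamma_0).
\]
This function is smooth and convex in $z$ with bounded derivatives, and $\partial_tf_t=\frac12E[W'(\nabla^2f_t)W]$. Let $\lse_c(v)=c\log\sum_je^{v_j/c}$, which lies between $\max v$ and $\max v+c\log N$.

\emph{Step 1: two local inequalities.} The derivative $p_j=\partial_jf_t$ is the probability that coordinate $j$ is largest. It is positive, and it is log-concave by Pr\'ekopa's theorem. Fix $z$ and set
\[
\pi=p(z),\qquad A=\nabla^2f_t(z),\qquad K=\diag(\pi)^{-1}A,\qquad\|v\|_\pi^2=\sum_j\pi_jv_j^2 .
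\]
The matrix $A$ is positive semidefinite, has nonpositive off-diagonal entries, and satisfies $A\one=0$. In particular, $K$ is self-adjoint and nonnegative for $\|\cdot\|_\pi$, and $\pi'K=0$.

Suppose $\|Kh\|_\infty\le1$. Log-concavity and the bound $e^a\le1+a+\frac34a^2$ for $|a|\le1$ give, for $0\le u\le1$,
\[
p_j(z+uh)\le\pi_je^{u(Kh)_j}\le\pi_j+u(Ah)_j+\tfrac34u^2\pi_j(Kh)_j^2 .
\]
The entries of $p(z+uh)-\pi-uAh$ sum to zero. Its inner product with $h$ is therefore at most $\frac34u^2\osc(h)\|Kh\|_\pi^2$ in absolute value. Integrating over $u$,
\begin{equation}\label{taylor}
\big|f_t(z+h)-f_t(z)-\pi'h-\tfrac12h'Ah\big|\le\tfrac14\osc(h)\|Kh\|_\pi^2 .
\end{equation}
If $\nabla\lse_c(v)=\pi$, $\pi'a=0$ and $\|a\|_\infty\le1$, the same bound on $e^a$ gives
\begin{equation}\label{lse}
\lse_c(v+ca)-\lse_c(v)=c\log\sum_j\pi_je^{a_j}\le\tfrac34c\|a\|_\pi^2 .
\end{equation}

\emph{Step 2: an upper comparison function.} Let $\Psi_t(y)=\min_z\{f_t(z)+\lse_\omega(y-z)\}$. The objective is unchanged by adding a multiple of $\one$ to $z$, and it is at least $\osc(z)-\|y\|_\infty$. So a minimizer $z$ exists, and there $\pi=\nabla\lse_\omega(y-z)$.

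Given $x$ with $\osc(x)\le\omega$, put $h=(I+\omega K)^{-1}x$ and $a=Kh=(x-h)/\omega$. We have $(Kh)_j\ge0$ where $h_j$ is largest and $(Kh)_j\le0$ where it is smallest. So all entries of $h$ lie in $[\min x,\max x]$, which gives $\osc(h)\le\omega$ and $\|a\|_\infty\le1$. Use $z+h$ in the definition of $\Psi_t(y+x)$. By \eqref{taylor} and \eqref{lse},
\begin{equation}\label{up}
\Psi_t(y+x)-\Psi_t(y)\le\pi'h+\tfrac12h'Ah+\omega\|a\|_\pi^2\le\pi'x+\tfrac12x'Ax .
\end{equation}
The last step uses $x=h+\omega a$, $\pi'a=0$ and $a'Ah=\|a\|_\pi^2$.

\emph{Step 3: a lower comparison function.} Let $c=3\omega$ and $\Phi_t(y)=\max_z\{f_t(z)-\lse_c(z-y)\}$, where some but not all coordinates of $z$ may be $-\infty$. The objective is unchanged by adding a multiple of $\one$, and is continuous on the compact set $\{z\in[-\infty,0]^N:\max z=0\}$. So a maximizer $z$ exists. Delete its infinite coordinates; Step 1 applies on those that remain.

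The first- and second-order conditions give $\pi=\nabla\lse_c(z-y)$ and $A\preceq\diag(\pi)/c$. In particular $K_{jj}\le1/c$. For every vector $u$, it follows that
\[
\|Ku\|_\pi\le\|u\|_\pi/c,\qquad|(Ku)_j|=\Big|\sum_{l\ne j}K_{jl}(u_l-u_j)\Big|\le\osc(u)/c .
\]
Given $x$ with $\osc(x)\le\omega$, put $v=Kx$ and $h=x+\omega v$. Then
\[
\|v\|_\infty\le\tfrac13,\qquad\osc(h)\le\tfrac53\omega,\qquad\|Kh\|_\infty\le\tfrac59,\qquad\|Kh\|_\pi\le\tfrac43\|v\|_\pi .
\]
Also $\pi'h=\pi'x$ and $\frac12h'Ah\ge\frac12x'Ax+\omega\|v\|_\pi^2$. Use $z+h$ in the definition of $\Phi_t(y+x)$, and apply \eqref{taylor} and \eqref{lse} with $a=v/3$:
\begin{equation}\label{down}
\Phi_t(y+x)-\Phi_t(y)\ge\pi'x+\tfrac12x'Ax+\big(1-\tfrac{20}{27}-\tfrac14\big)\omega\|v\|_\pi^2\ge\pi'x+\tfrac12x'Ax .
\end{equation}

\emph{Step 4: a Poisson number of summands.} Both comparison functions are Lipschitz in $(t,y)$. Wherever one is differentiable in $t$, its derivative equals $\partial_tf_t(z)$ at the optimizing $z$. Set $x=W$ in \eqref{up} and \eqref{down} and take expectations. For each $y$ and almost every $t$,
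\[
E\Psi_t(y+W)-\Psi_t(y)\le\partial_t\Psi_t(y),\qquad E\Phi_t(y+W)-\Phi_t(y)\ge\partial_t\Phi_t(y).
\]
Let $\Pi_t$ be a compound Poisson process with rate one and jumps distributed as $W$. Dynkin's formula, applied to $\Psi_{n-t}(y+\Pi_t)$ and $\Phi_{n-t}(y+\Pi_t)$, gives
\[
E\Psi_0(y+\Pi_n)\le\Psi_n(y)\le f_n(y)+\omega\log N,\qquad
E\Phi_0(y+\Pi_n)\ge\Phi_n(y)\ge f_n(y)-3\omega\log N .
\]
Subadditivity of the maximum gives $\Psi_0(y)\ge\max y$ and $\Phi_0(y)\le\max y+\tau E\max\Gamma_0$. Letting $\tau\to0$,
\[
|E\max(y+\Pi_n)-E\max(y+\sqrt n\,\Gamma)|\le6B\log N .
\]

\emph{Step 5: exactly $n$ summands.} Extend $(W_i)$ to an infinite sequence with partial sums $T_i$, and let $\mu_i=E\max(y+T_i)$. For $i<j$ we have $E[T_j\mid T_i]=T_i$ and $E[T_i\mid T_j]=(i/j)T_j$. By Jensen's inequality,
\[
0\le\mu_j-\mu_i\le(1-i/j)E\max T_j\le(j-i)B\sqrt{2\log N/j}.
\]
Thus $|\mu_i-\mu_n|\le|i-n|B\sqrt{2\log N/n}$ for all $i$. Averaging over $i\sim\mathrm{Poisson}(n)$ gives
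\[
|E\max(y+\Pi_n)-\mu_n|\le B\sqrt{2\log N}\le2B\log N .\qedhere
\]
\end{proof}

Let $\F_m$ be the class of functions on $\R^{k+1}$ that are maxima of at most $4(k+1)^m$ affine functions, each with gradient of $\ell_1$ norm at most $9$.

\begin{lemma}\label{test}
For $m\ge1$ and $F\in\F_m$, $|EF(\xi)-EF(\zeta)|\le CmL_n$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $M=\eta\sqrt n/\ell$. Write $\psi_i=\psi_i^{(1)}+\psi_i^{(2)}$, where $\psi_i^{(1)}$ is $\psi_i1\{\|\psi_i\|_\infty\le M\}$ minus its mean. Split $\xi$ accordingly. Write $\zeta=\zeta^{(1)}+\zeta^{(2)}$, with $(\zeta^{(1)},\zeta^{(2)})$ Gaussian and having the covariance of $(\psi_1^{(1)},\psi_1^{(2)})$.

Apply Lemma \ref{maxima} to the affine pieces of $F$, with $B=18\eta/\ell$ and $\log N\le2m\ell$. This gives $|EF(\xi^{(1)})-EF(\zeta^{(1)})|\le Cm\eta$. By symmetrization and the maximal inequality,
\[
E\|\xi^{(2)}\|_\infty+E\|\zeta^{(2)}\|_\infty\le3\big(2\ell\,E[U^21\{U>M\}]\big)^{1/2}.
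\]
Since $F$ is $9$-Lipschitz for $\|\cdot\|_\infty$, it remains to take the infimum over $\eta$.
\end{proof}

The last lemma expresses the SCE through these maxima. From now on, abbreviate $s(x)=s(d+x,\Sigma)$ and $g(x)=x_0+s(x)$.

\begin{lemma}\label{sandwich}
Let $0<\delta\le1$ and $m=\lceil2V/\delta^2\rceil$.
\begin{enumerate}
\item[(a)] For each $\sigma\in[-1,1]$ and closed interval $I$, there are $F,\tilde F\in\F_m$ such that $\chi_{\sigma,I}=2\delta^{-2}(F-\tilde F)$ satisfies
\[
1\{x_0\in I,\ s(x)\ge\sigma+\delta\}\le\chi_{\sigma,I}(x)\le1\{\mathrm{dist}(x_0,I)\le\delta^2,\ s(x)>\sigma\}.
\]
\item[(b)] For each $t$ there is a signed mixture $\Lambda_t$ of members of $\F_m$, with total absolute weight at most $10\delta^{-3}$, such that
\[
1\{g(x)\ge t+2\delta\}\le\Lambda_t(x)\le1\{g(x)>t\}+2\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first discretize the weights by Maurey's sampling argument \cite{Pisier}. Let $H_m$ be \eqref{H} with $\B$ replaced by its points whose entries are multiples of $1/m$. There are at most $(k+1)^m$ such points. For $b\in\B$, the frequency vector $\bar b$ of $m$ independent draws from $b$ has $E\bar b=b$ and $E\bar b'\Sigma\bar b\le b'\Sigma b+V/m$. Hence $0\le H_m-H\le\delta^2/2$.

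Let $F_1(x)=-H_m(\sigma;d+x)$ and $F_2(x)=-H_m(\sigma+\delta;d+x)$. Each is a maximum of at most $(k+1)^m$ affine functions with gradients of $\ell_1$ norm at most $8$. By Lemma \ref{dual}(b), $F_1-F_2\ge\delta^2/2$ where $s\ge\sigma+\delta$, and $F_1-F_2<0$ where $s\le\sigma$. For $I=[a_1,a_2]$, put
\[
F_3=\max\big\{F_2,\ F_1-(x_0-a_1+\delta^2/2),\ F_1-(a_2-x_0+\delta^2/2)\big\},
\]
omitting any term with an infinite endpoint. Take $F=\max(F_1,F_3)$ and $\tilde F=\max(F_1-\delta^2/2,F_3)$. Then $\chi_{\sigma,I}$ takes values in $[0,1]$. It equals one where $F_1-F_3\ge\delta^2/2$ and zero where $F_1-F_3\le0$. This proves (a).

For (b), let $\varphi(u)=\min\{1,(u-t)^+/\delta\}$ and $I_\sigma=[t-\sigma,t-\sigma+\delta]$. For $u\ge-1$,
\[
\varphi(x_0+u)=\varphi(x_0-1)+\delta^{-1}\int_{-1}^u1\{x_0\in I_\sigma\}\,d\sigma .
\]
Define
\[
\Lambda_t(x)=\varphi(x_0-1)+\delta^{-1}\int_{-1}^1\chi_{\sigma,I_\sigma}(x)\,d\sigma .
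\]
By (a) and $|s|\le1$, we have $\varphi(g(x)-\delta)\le\Lambda_t(x)\le\varphi(g(x))+2\delta$, which implies the stated bounds. The first term of $\Lambda_t$ is $\delta^{-1}$ times a difference of two members of $\F_m$. The total weight is therefore at most $2\delta^{-1}+8\delta^{-3}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Under Assumption \ref{A1}, for all $n$, $k$, $d$ and $a>0$,
\begin{align}
\sup_t\big|P\{\sqrt n(\hat\theta_s-\theta)\le t\}-P(G\le t)\big|&\le C\big(L_n^{1/16}+a^{1/6}\big)+P(R_n>a),\label{kol}\\
\big|nE(\hat\theta_s-\theta)^2-EG^2\big|&\le C\big\{L_n^{1/6}+(ER_n^2)^{1/4}+ER_n^2\big\}.\label{mse}
\end{align}
In particular, the left side of \eqref{kol} tends to zero under Assumptions \ref{A1}--\ref{A3}. The left side of \eqref{mse} does so if also $ER_n^2\to0$.
\end{theorem}

\begin{proof}
We first compare $g(\xi)$ with $G=g(\zeta)$. Both have second moment at most $4$, so we may assume $0<L_n\le1$. Take $\delta$ and $m$ as in Lemma \ref{sandwich}.

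\emph{Distribution function.} By Lemma \ref{sandwich}(b),
\[
E\Lambda_t(\xi)-2\delta\le P\{g(\xi)>t\}\le E\Lambda_{t-2\delta}(\xi).
\]
By Lemma \ref{test}, replacing $\xi$ with $\zeta$ changes each outer expectation by at most $CL_n\delta^{-5}$. Lemma \ref{sandwich}(b) also gives
\[
E\Lambda_t(\zeta)\ge P(G\ge t+2\delta),\qquad E\Lambda_{t-2\delta}(\zeta)\le P(G>t-2\delta)+2\delta .
\]
With Lemma \ref{anti}, we obtain
\begin{equation}\label{core}
|P\{g(\xi)>t\}-P(G>t)|\le C(\delta^{1/3}+L_n\delta^{-5}).
\end{equation}
The choice $\delta=L_n^{3/16}$ makes this $CL_n^{1/16}$.

\emph{Second moment.} Write $g^2=x_0^2+2x_0s+s^2$. The first two moments of $\xi_0$ and $\zeta_0$ agree. It therefore suffices to compare the expectations of $s^2$, $x_0^+(s+1)$ and $x_0^-(s+1)$. Lemma \ref{sandwich}(a) gives
\begin{align*}
\Big|s^2-1-\int_{-1}^12\sigma\chi_{\sigma,\R}\,d\sigma\Big|&\le2\delta,\\
\Big|x_0^+(s+1)-\int_0^{1/\delta}\!\!\int_{-1}^1\chi_{\sigma,[u,\infty)}\,d\sigma\,du\Big|&\le2\delta^2+\delta x_0^++2(x_0-1/\delta)^+ .
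\end{align*}
The last bound is at most $C\delta(1+x_0^2)$. The same holds for $x_0^-$, with the intervals $(-\infty,-u]$. Each integral is a signed mixture of members of $\F_m$ with total weight at most $C\delta^{-3}$. Lemma \ref{test} then gives
\[
|Eg(\xi)^2-EG^2|\le C(\delta+L_n\delta^{-5}),
\]
and we take $\delta=L_n^{1/6}$.

\emph{Remainder.} By Lemma \ref{dual}(c),
\[
|\sqrt n(\hat\theta_s-\theta)-g(\xi)|\le3R_n+2\sqrt{R_n}.
\]
On $\{R_n\le a\}$ with $a\le1$, this is at most $5\sqrt a$. Lemma \ref{anti} now gives \eqref{kol}, and the Cauchy--Schwarz inequality gives \eqref{mse}.
\end{proof}

To relate this to Theorem 1 of \cite{AHC}, put $J_0=\zeta_0$, $\mathbf J=(d_j+\zeta_j-\zeta_0)_{j\ge1}$, $\mathbf T=\var\mathbf J$ and $\mathbf P=-\mathrm{cov}(\mathbf J,J_0)$. Suppose $\mathbf T$ is invertible. On the event that $(\mathbf T+\mathbf{JJ}')^{-1}\mathbf P$ satisfies the convexity constraint,
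\[
G=J_0+\mathbf P'(\mathbf T+\mathbf{JJ}')^{-1}\mathbf J,
\]
which is their limit. Off that event, $G$ accounts for the constraint. The bounds in Theorem \ref{main} do not involve $d$ or the conditioning of $\Sigma$. They therefore cover any mixture of unbiased, locally biased and inconsistent candidates.

\subsection{Necessity of the growth condition}

The next theorem is a converse. It shows that no weaker restriction on $k$ and the tails of $U$ can replace \eqref{lind}. This is so even if the candidates are unbiased sample means with known covariance.

\begin{theorem}\label{converse}
Let $k\to\infty$, and let $\bar U_n\ge0$ be square-integrable random variables for which \eqref{lind} fails. There are models satisfying Assumption \ref{A1} with $V=1$, $d=0$, $R_n=0$ and $U\le\max(1,\bar U_n)$ in which the left sides of \eqref{kol} and \eqref{mse} are both bounded away from zero along a subsequence.
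\end{theorem}

\begin{proof}
There are $\eta,c>0$ such that, along a subsequence, $\ell E[\bar U_n^21\{\bar U_n>M\}]\ge c$ with $M=\eta\sqrt n/\ell$. Fix $\beta>0$ with $\beta^2\le\min(2c,1)$. Let $W$ be $\bar U_n1\{\bar U_n>M\}$ times an independent Bernoulli variable, chosen so that $EW^2=\beta^2/(2\ell)$. Take independent copies $W_i$ and independent random signs $\varepsilon_{ij}$. With $h=\lfloor k/2\rfloor$, set
\[
\psi_{i0}=\varepsilon_{i0},\qquad\psi_{ij}=-\psi_{i,j+h}=W_i\varepsilon_{ij}\quad(1\le j\le h),
\]
and $\psi_{ik}=0$ if $k$ is odd. Let $\hat{\boldsymbol\theta}=\theta\one+n^{-1}\sum_i\psi_i$ and $n\hat\Sigma_n=\Sigma$.

Here $\|\Sigma-e_0e_0'\|_\infty\to0$. By Lemma \ref{dual}(c), we may replace $\Sigma$ with $e_0e_0'$ in the second argument of $g$, at a uniform cost of $o(1)$. For $x=\xi$ and for $x=\zeta$, the convex hull of $x_1,\dots,x_k$ is $[-A,A]$ with $A=A(x)=\max_{j\ge1}|x_j|$. The weight problem becomes the minimization of $(1-\lambda)^2+\lambda^2(v-x_0)^2$ over $\lambda\in[0,1]$ and $|v|\le A$. Its solution gives $g(x,e_0e_0')=g_A(x_0)$, where
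\[
g_a(u)=u-\mathrm{sgn}(u)\,\frac{(|u|-a)^+}{1+\{(|u|-a)^+\}^2}.
\]
Note that $|g_a(u)^2-g_{a'}(u)^2|\le(2|u|+1)|a-a'|$. Let $\mathcal R(a)=Eg_a(\zeta_0)^2$.

In the Gaussian model, $A(\zeta)$ is $\beta(2\ell)^{-1/2}$ times the largest absolute value of $h$ independent standard normals. So $A(\zeta)\to\beta$ in probability, and $EG^2\to\mathcal R(\beta)$.

In the actual model, $A(\xi)$ is independent of $\xi_0$. Since $W$ is either zero or greater than $M$,
\[
EA(\xi)\le\sqrt n\,EW\le\sqrt n\,EW^2/M=\beta^2/(2\eta).
\]
Also $Eg_0(\xi_0)^2\to\mathcal R(0)$ by the central limit theorem and uniform integrability. Along the subsequence, it follows that
\begin{equation}\label{gap}
\liminf\big|nE(\hat\theta_s-\theta)^2-EG^2\big|\ge|\mathcal R(\beta)-\mathcal R(0)|-3\beta^2/(2\eta).
\end{equation}

The right derivative of $\mathcal R$ at zero is found by dominated convergence, the substitution $v=u^2$, and integration by parts:
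\[
\mathcal R'(0)=4\int_0^\infty\frac{u^3(1-u^2)}{(1+u^2)^3}\,\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du=\frac{10-11\mathcal I}{2\sqrt{2\pi}},\qquad
\mathcal I=\int_0^\infty\frac{e^{-v/2}}{1+v}\,dv .
\]
In terms of the exponential integral, $\mathcal I=e^{1/2}E_1(1/2)=0.9229\ldots>10/11$. Thus $\mathcal R'(0)\ne0$, and the right side of \eqref{gap} is positive for a small fixed $\beta$.

Finally, $|\sqrt n(\hat\theta_s-\theta)|\le|\xi_0|+1$ and $|G|\le|\zeta_0|+1$, so both variables have bounded fourth moments. If their distribution functions became uniformly close along a further subsequence, so would their second moments. This contradicts \eqref{gap}.
\end{proof}

\begin{corollary}\label{rates}
Fix $q\in(2,\infty]$, $V\ge1$ and $c_0\ge2$. Consider the models satisfying Assumption \ref{A1} with $\|U\|_{L^q}\le c_0$ and $R_n=0$. The left side of \eqref{kol} tends to zero uniformly over these models if and only if
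\[
\log k=o\big(n^{(q-2)/(2q-2)}\big),
\]
where the exponent is $1/2$ for $q=\infty$. The same equivalence holds for \eqref{mse}.
\end{corollary}

\begin{proof}
Choose $\eta$ so that $\eta\sqrt n/\ell=c_0(n/\ell)^{1/q}$. Markov's inequality gives $L_n\le2c_0\,\ell^{1-1/q}n^{1/q-1/2}$, and Theorem \ref{main} proves sufficiency.

Now suppose $\ell\ge cn^{(q-2)/(2q-2)}$ along a subsequence. For $q=\infty$, the choice $\bar U_n=1$ violates \eqref{lind} at $\eta=c/2$. For $q<\infty$, let $M_n=\max(1,\sqrt n/\ell)$, and let $\bar U_n$ equal $M_n$ with probability $M_n^{-q}$ and zero otherwise. At $\eta=1/2$, the left side of \eqref{lind} is $\ell M_n^{2-q}\ge\min(1,c^{q-1})$. In both cases $\|\max(1,\bar U_n)\|_{L^q}\le2$, and Theorem \ref{converse} applies.
\end{proof}

\subsection{Inference}

For a given bias vector, the law of $G$ can be estimated under the same growth condition. Let $\hat\psi_i$ estimate $\psi_i$, and let $\varepsilon_i$ be random signs independent of the data. Put
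\[
G^*(d)=g\Big(d+n^{-1/2}\sum_i\varepsilon_i\hat\psi_i,\ n\hat\Sigma_n\Big).
\]
Write $P^*$ and $E^*$ for probability and expectation given the data. Let $\hat c(d)$ be the $1-\alpha$ quantile of $|G^*(d)|$ under $P^*$.

\begin{theorem}\label{boot}
Suppose Assumptions \ref{A1}--\ref{A3} hold and
\begin{equation}\label{ifhat}
\ell\max_jn^{-1}\sum_i(\hat\psi_{ij}-\psi_{ij})^2\to0\quad\text{in probability}.
\end{equation}
Then $\sup_t|P^*\{G^*(d)\le t\}-P(G\le t)|\to0$ in probability. If $\mathcal D_n$ is any set containing the true $d$, the interval
\[
\hat\theta_s\pm n^{-1/2}\sup_{\tilde d\in\mathcal D_n}\hat c(\tilde d)
\]
has asymptotic coverage at least $1-\alpha$.
\end{theorem}

\begin{proof}
Let $\xi^*=n^{-1/2}\sum\varepsilon_i\psi_i$. We first show that, for fixed $m$,
\begin{equation}\label{cond}
\sup_{F\in\F_m}E\,|E^*F(\xi^*)-EF(\zeta)|\to0 .
\end{equation}
The vectors $\varepsilon_i\psi_i$ have the same covariance and the same sup norms as the $\psi_i$. Lemma \ref{test} therefore gives $|EF(\xi^*)-EF(\zeta)|\le CmL_n$, and it remains to show that $E^*F(\xi^*)$ concentrates.

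Choose $\eta=\eta_n\to0$ along which the left side of \eqref{lind} tends to zero. Let $\bar\xi$ be $\xi^*$ without the terms for which $\|\psi_i\|_\infty>\eta\sqrt n/\ell$. The maximal inequality gives $E\|\xi^*-\bar\xi\|_\infty\to0$. Put $\Xi=E^*F(\bar\xi)$, and let $\Xi_i$ be the same quantity with term $i$ deleted. Jensen's inequality and the Lipschitz property give $0\le\Xi-\Xi_i\le9\eta/\ell$. Taking a subgradient of $F$ at $\bar\xi$ gives $\sum_i(\Xi-\Xi_i)\le9E^*\|\bar\xi\|_\infty$. Lemma \ref{maxima}, applied to $(\bar\xi,-\bar\xi)$, gives $E\|\bar\xi\|_\infty\le\sqrt{2V\ell}+8\eta$. By the Efron--Stein inequality,
\[
\var\Xi\le81(\eta/\ell)\big(\sqrt{2V\ell}+8\eta\big)\to0 .
\]
This proves \eqref{cond}.

Repeat the argument for \eqref{core} under $P^*$, with \eqref{cond} in place of Lemma \ref{test}. For each fixed $\delta$,
\[
\limsup_n\,\sup_tE\,|P^*\{g(\xi^*)\le t\}-P(G\le t)|\le C\delta^{1/3},
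\]
so the limit is zero. The distribution function of $G$ is continuous by Lemma \ref{anti}. Evaluating at finitely many of its quantiles and using monotonicity shows that the convergence in probability is uniform in $t$. By \eqref{ifhat} and the maximal inequality, $E^*\|n^{-1/2}\sum\varepsilon_i(\hat\psi_i-\psi_i)\|_\infty\to0$ in probability. Lemmas \ref{dual}(c) and \ref{anti} then allow us to replace $g(\xi^*)$ with $G^*(d)$.

For coverage, fix $\kappa\in(0,1-\alpha)$ and choose $c_n$ with $P(|G|\le c_n)=1-\alpha-\kappa$. By the first part, $\hat c(d)\ge c_n$ with probability tending to one. By Theorem \ref{main}, $P\{\sqrt n|\hat\theta_s-\theta|\le c_n\}\to1-\alpha-\kappa$. Let $\kappa\to0$.
\end{proof}

The set $\mathcal D_n$ may express a sensitivity bound on the biases, or may leave $d_1,\dots,d_k$ unrestricted. The critical value is finite in either case, because $s(y,\Sigma)^2\le\Sigma_{00}$.

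\section{Application to CACE candidates}

The IV, per-protocol and as-treated estimators are smooth functions of sample means, as is TSLS with a linear first stage. For such candidates, one growth condition implies all the asymptotic requirements above.

\begin{proposition}\label{cace}
Fix constants $D$ and $c_0$. Suppose $\hat\theta_j=\gamma_j(\bar m_j)$, where $\bar m_j$ is the sample mean of subject-level vectors $m_{ij}\in[-c_0,c_0]^D$ with mean $\mu_j$. Suppose the first and second partial derivatives of each $\gamma_j$ are continuous and bounded by $c_0$ on $\{x:\|x-\mu_j\|_\infty\le1/c_0\}$. Suppose also that $\gamma_0(\mu_0)=\theta$ and $\var\{\nabla\gamma_0(\mu_0)'m_{10}\}=1$. Set
\[
\hat\psi_{ij}=\nabla\gamma_j(\bar m_j)'(m_{ij}-\bar m_j),\qquad n\hat\Sigma_n=n^{-1}\sum_i\hat\psi_i\hat\psi_i' .
\]
If $\log k=o(\sqrt n)$, then Assumptions \ref{A1}--\ref{A3} and \eqref{ifhat} hold.
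\end{proposition}

\begin{proof}
Take $d_j=\sqrt n\{\gamma_j(\mu_j)-\theta\}$ and $\psi_{ij}=\nabla\gamma_j(\mu_j)'(m_{ij}-\mu_j)$. Then $U\le2Dc_0^2$, which gives Assumptions \ref{A1} and \ref{A2}. By Hoeffding's inequality and a union bound, both $\max_j\|\bar m_j-\mu_j\|_\infty$ and $\|n^{-1}\sum\psi_i\psi_i'-\Sigma\|_\infty$ are $O_p(\sqrt{\ell/n})$. Taylor's theorem gives
\[
\|r\|_\infty=O_p(\ell/\sqrt n),\qquad\max_{i,j}|\hat\psi_{ij}-\psi_{ij}|=O_p(\sqrt{\ell/n}).
\]
Hence $R_n=O_p(\ell/\sqrt n)$, and the left side of \eqref{ifhat} is $O_p(\ell^2/n)$.
\end{proof}

For example, suppose the outcome and $p$ covariates are uniformly bounded. Include the TSLS, per-protocol and as-treated estimators adjusted for every subset of covariates up to a fixed size. The derivative bounds hold if the population matrices that these estimators invert have uniformly bounded inverses. Since $k$ is polynomial in $p$, the approximation \eqref{kol} and the bootstrap are valid when $\log p=o(\sqrt n)$. This holds whether or not compliers and noncompliers have comparable outcomes. If the derivative bounds hold on the whole cube, as after smooth trimming of the inverses, the same estimates give $ER_n^2\to0$. The MSE is then approximated as well.

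\section{Conclusion}

Under the Lindeberg-type condition \eqref{lind}, the normal model describes the distribution and the MSE of the constrained synthetic estimator, uniformly over the biases and without any rank condition. The condition is exact for every class of models defined by a tail bound on the influence functions, when $k\to\infty$. Risk calculations for this estimator in the normal model therefore carry over to studies with far more candidates than subjects.

Several questions remain. The growth condition is sharp, but we do not claim that the exponents $1/16$ and $1/6$ in Theorem \ref{main} are. Our argument uses the dual problem \eqref{H}, which is specific to raw differences, so it does not cover the shrunken and sample-split bias estimates of \cite{AHC}. We have also not studied how to compute the supremum in Theorem \ref{boot} efficiently when $k$ is large.

\begin{thebibliography}{99}
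\bibitem{AHC} D. Agniel, B. Han and M. Cefalu (2019). Synthetic estimation for the complier average causal effect. arXiv:1909.05813.
\bibitem{AIR} J. D. Angrist, G. W. Imbens and D. B. Rubin (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.} 91, 444--455.
\bibitem{AKS} T. B. Armstrong, P. Kline and L. Sun (2023). Adapting to misspecification. arXiv:2305.14265.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{Chatterjee} S. Chatterjee (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{CCKK22} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.
\bibitem{CCKK26} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
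\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1--67.
\bibitem{dCDH} C. de Chaisemartin and X. D'Haultf\oe uille (2020). Empirical MSE minimization to estimate a scalar parameter. arXiv:2006.14667.
\bibitem{GZ} Z. Gao and W. Zhang (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.
\bibitem{GW} E. Guerre and Y. Wang (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.
\bibitem{HC} N. L. Hjort and G. Claeskens (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98, 879--899.
\bibitem{LR} F. Lavancier and P. Rochet (2016). A general procedure to combine estimators. \emph{Comput. Statist. Data Anal.} 94, 175--192.
\bibitem{LBD} Z. Lin, P. J. Bickel and P. Ding (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.
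\bibitem{LM} M. E. Lopes and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem{Oberst} M. Oberst, A. D'Amour, M. Chen, Y. Wang, D. Sontag and S. Yadlowsky (2023). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.
\bibitem{Pisier} G. Pisier (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem{Prekopa} A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\bibitem{SS} Z.-Y. Su and X. Sun (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
\bibitem{Opt} The optimal rate in the high-dimensional central limit theorem for rectangles (2026). arXiv:2612.19649.
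\end{thebibliography}

\end{document}
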